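# Lower bounds for finite steps algorithms for semidefinite feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks whether a linear matrix inequality can be decided in a number of steps that is polynomial in its dimensions and independent of its data. We prove unconditionally that no strongly polynomial algorithm exists, even for blocks of order at most two, when rational data are accessed only through the four arithmetic operations and comparisons. In the real number model, where the size of numbers is free, no polynomial algorithm exists if factoring integers is hard on average for Boolean circuits. Under the τ-conjecture of Shub and Smale, inequalities of order $n$ require $2^{n^{2-o(1)}}$ steps, which matches the known upper bound up to the $o(1)$ term. Both conditional bounds allow eigenvalue decompositions to any requested positive tolerance, at a cost independent of the tolerance. For exact decompositions we obtain a lower bound only for finding a feasible point.

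**Keywords** Linear matrix inequality · Finite termination · Strongly polynomial algorithm · Real number model · Lower bounds

## 1 Introduction

Several methods solve a strictly feasible convex problem after finitely many steps, but the number of steps depends on the conditioning of the problem. Our purpose is to determine the price of removing this dependence.

Consider the linear matrix inequality (LMI) problem

$$\text{Find } x\in\mathbb R^m \text{ such that } F(x)=F_0+\sum_{i=1}^m x_iF_i>0\quad(\text{resp. }\ge 0), \tag{1}$$

where the $F_i$ are symmetric matrices of order $n$. Ait Rami, Helmke and Moore (2007) solve the strict problem by finitely many projections and eigenvalue decompositions, and they test infeasibility through a dual problem. Their method is aimed in particular at problems with many small blocks. Its step bound is the squared distance from the starting point to a translated feasible set, and this distance is unbounded for fixed $m$ and $n$. The bounds for interior point methods (Nesterov and Nemirovskii 1994) also depend on the data.

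Ait Rami et al. recall that the exact complexity of (1) is open. Ramana (1997) placed the problem in $\mathrm{NP}_{\mathbb R}\cap\mathrm{coNP}_{\mathbb R}$ in the real number model of Blum et al. (1989), leaving open whether it has a polynomial algorithm there. This is the semidefinite counterpart of the ninth problem of Smale (1998). The known data-independent bounds are exponential: for $m\le n^2$, one can decide (1) with $n^{O(m)}\le 2^{O(n^2\log n)}$ operations (Renegar 1992, Porkolab and Khachiyan 1997).

In the Turing model, (1) contains the comparison of sums of square roots (Goemans 1998, Elder 2026) and of arithmetic circuits (Tarasov and Vyalyi 2008). Both comparisons can be made with a number of arithmetic operations polynomial in the bit length of the input; see Tiwari (1992) for the first. Solutions of (1) can be exponentially long (Pataki and Touzov 2021), but a decision algorithm need not write one down. To our knowledge, no superpolynomial lower bound for (1) in the real number model has been derived from an established hypothesis.

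We prove three statements.

- There is no strongly polynomial algorithm for (1) that accesses rational data only by arithmetic operations and comparisons. No hypothesis is needed.
- If factoring is hard on average for Boolean circuits, there is no polynomial algorithm for (1) in the real number model.
- Under the τ-conjecture, that model requires $2^{\Omega(m)}$ steps for blocks of order at most two, and $2^{n^{2-o(1)}}$ steps for general LMIs of order $n$.

The first two statements also hold for blocks of order at most two. Proving the second without a hypothesis would separate $\mathrm P_{\mathbb R}$ from $\mathrm{NP}_{\mathbb R}$. None of the three excludes a polynomial algorithm in the Turing model.

The idea is that an algorithm must test a polynomial vanishing on the boundary between feasible and infeasible data. This polynomial then vanishes on exponentially many conjugate sheets of the boundary as well. Arguments of this kind are classical (Bürgisser et al. 1992, Cucker et al. 1994). The link with integer roots is due to Shub and Smale (1995), who worked over the complex numbers, and the link with factoring is due to Lipton (1994). Here we use a convex problem whose sheets are conjugate, yet all become rational on a dense set of data.

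Section 2 proves the lower bounds for a scalar problem. Section 3 transfers them to LMIs. Section 4 treats the dependence on the data and exact eigenvalue decompositions, and Sect. 5 concludes.

**Notation.** For symmetric matrices, $>0$ and $\ge0$ mean positive definite and positive semidefinite, and $\mathbf{Tr}$ is the trace. The vector of ones is $e$, and $v^2=(v_1^2,\dots,v_k^2)$. The *height* of a fraction $p/q$ in lowest terms is $\max(|p|,|q|)$. For an integer polynomial $f$, $\tau(f)$ is the least number of additions, subtractions and multiplications that produce $f$ from $1$ and the variables.

## 2 General approach

### 2.1 Preliminaries

**Definition 2.1** *A subroutine is an open set $\mathcal R\subset\mathbb R^q\times\mathbb R^l$ such that every query $y\in\mathbb R^q$ has at least one answer $z$ with $(y,z)\in\mathcal R$.*

For example, an eigenvalue subroutine receives a symmetric matrix $S$ and a precision parameter $\nu$. It returns any $V,d$ with

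$$\|S-V\mathbf{diag}(d)V^T\|<2^{-\nu},\qquad \|V^TV-I\|<2^{-\nu}.$$

In the same way, one can approximate any continuous map, such as the projection onto a closed convex cone.

**Definition 2.2** *An $N$-steps algorithm is a finite tree whose leaves are labelled yes or no. Its registers initially contain the input, the number $1$ and finitely many real constants. Each inner node does one of the following:*

- *stores the sum, difference, product or quotient of two registers (one step);*
- *branches on the sign, negative, zero or positive, of a register (one step);*
- *passes registers to a subroutine and stores the $l$ numbers returned ($l$ steps).*

*Every path has at most $N$ steps. The algorithm is called rational if it uses no real constants and no subroutines.*

We assume that each division follows a comparison showing that the divisor is nonzero. This at most doubles $N$. The output must be correct for every admissible choice of answers. In a sequence of algorithms, the constants come from one fixed finite list, and no other uniformity is required. A real number machine running in time $N$ gives an $O(N)$-steps algorithm.

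A sequence of rational algorithms is *strongly polynomial* if two conditions hold (cf. Grötschel et al. 1988). First, $N$ is polynomial in the number of input entries. Second, on rational inputs every register has bit length polynomial in that of the input. Note that such an algorithm has no direct access to numerators, denominators or digits.

Each conditional result uses one of the following hypotheses. The first is the τ-conjecture, the fourth problem of Smale (1998). The second is a common form of the factoring assumption.

**(T)** There is a constant $c$ such that every nonzero $f\in\mathbb Z[x]$ has at most $(1+\tau(f))^c$ integer roots.

**(F)** Let $p,q$ be independent uniform primes below $2^j$. No family of Boolean circuits of size $j^{O(1)}$ finds a proper factor of $pq$ with probability at least $1/4$ for infinitely many $j$.

### 2.2 The square root problem

Let $k\ge8$ and $\Omega=(1,1+1/k)^k$. We consider the following task:

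$$\text{Given rational } a,b \text{ with } a=v^2,\ v\in\Omega,\ \text{ decide whether } b<\langle e,v\rangle \text{ or } b>\langle e,v\rangle. \tag{2}$$

The vector $v$ is not given and need not be rational. Either output is allowed in the case of equality. An algorithm for (2) can also be run on real inputs, and we call $(v^2,\langle e,v\rangle)$, $v\in\Omega$, a *boundary input*.

Along a run, let $z$ collect the numbers returned by subroutines. Each register is the value of a rational function of $(a,b,z)$ that is regular at the point in question.

**Lemma 2.1** *In any run of an algorithm for (2) on a boundary input, some compared register has value zero although its rational function is not identically zero.*

*Proof* Suppose not. Then all comparisons have the same outcomes for nearby inputs and the same $z$. These answers remain admissible because subroutines are open. Thus nearby inputs can reach the same leaf. They include rational inputs of both kinds in (2), a contradiction. □

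For a polynomial $G(a,b,z)$, put

$$G^\circ(v,z)=G(v^2,\langle e,v\rangle,z).$$

**Lemma 2.2** *Suppose that $G\ne0$ and $G^\circ=0$. Then*

$$G(v^2,\langle\epsilon,v\rangle,z)=0\quad\text{for all }\epsilon\in\{-1,1\}^k, \tag{3}$$

*identically in $v,z$. In particular, $G$ has degree at least $2^k$ in $b$.*

*Proof* Substituting $\epsilon_iv_i$ for $v_i$ in $G^\circ=0$ gives (3). Hence $G(v^2,b,z)$, a nonzero polynomial in $b$ over $\mathbb R(v,z)$, has $2^k$ distinct roots. □

### 2.3 Size of the numbers

A test of high degree does not by itself produce long numbers on short inputs. It might be reached only extremely close to the boundary, and on the boundary its value is zero. We therefore study an earlier register and show that it cannot simplify on the boundary.

Give each $a_i$ weight two and $b$ weight one. The *weight* of a rational function is the larger of the weighted degrees of its numerator and denominator in lowest terms.

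**Lemma 2.3** *Let $P,Q\in\mathbb Q[a,b]$ be nonzero and coprime, with weights at most $D$, where $4D^2<2^k$. Then $P^\circ,Q^\circ$ are coprime, and their degrees equal the weights of $P,Q$.*

*Proof* The claim on degrees follows by applying Lemma 2.2 to the parts of highest weight.

Suppose that $P^\circ$ and $Q^\circ$ vanish on an irreducible hypersurface $Z\subset\mathbb C^k$. Let $Z_1,\dots,Z_s$ be its distinct images under sign changes of the coordinates. For each $j$, exactly $2^k/s$ sign vectors $\epsilon$ map $Z_j$ onto $Z$. For these vectors and $v\in Z_j$, the number $\langle\epsilon,v\rangle$ is a common root of $P(v^2,\cdot)$ and $Q(v^2,\cdot)$.

No three vertices of a cube are collinear, so no three of these linear forms agree on a hypersurface. At a generic point of $Z_j$, there are therefore at least $\mu=2^{k-1}/s$ distinct common roots. The two polynomials in $b$ are not both zero there, since the common zero set of $P,Q$ in $\mathbb C^{k+1}$ has dimension at most $k-1$. Consequently $d=\deg_bP+\deg_bQ$ is positive and is at least the number of common roots.

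The Sylvester matrix of $P,Q$ with respect to $b$ has order $d\le2D$. Its determinant $R(a)$ is nonzero, and $R(v^2)$ has degree at most $2D^2$. At a generic point of $Z_j$, the range of this matrix consists of polynomials of degree less than $d$ that vanish at all common roots. Its corank is thus at least $\mu$.

Hence $R(v^2)$ vanishes to order at least $\mu$ along each $Z_j$. Its degree is then at least $s\mu=2^{k-1}>2D^2$, a contradiction. □

The next result converts degree into height. Its proof uses the determinant method of Bombieri and Pila (1989).

**Lemma 2.4** *Let $r=p/q$, where $p,q\in\mathbb Q[t]$ are coprime and $\max(\deg p,\deg q)=D\ge1$. Suppose that $r$ has no zero or pole in the complex disc $|t|<512D^5$. Then one of $r(0),\dots,r(2D-1)$ has height at least $2^D$.*

*Proof* Let $B$ be the largest of these heights, and put $\rho=8(2D)^4$. All zeros and poles have modulus at least $4D\rho$. Hence, for $|t|\le\rho$,

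$$|r(t)|\le|r(0)|\left(\frac{4D+1}{4D-1}\right)^D\le2B.$$

Let $f_1,\dots,f_{2D}$ be the functions $t^i$ and $t^ir(t)$ with $0\le i<D$, and define

$$\Phi(w)=\det\big(f_i(jw)\big)_{1\le i\le2D,\ 0\le j<2D}.$$

If $\Phi(1)=0$, there are polynomials $A_1,A_2$ of degree less than $D$, not both zero, such that $A_1q+A_2p$ has $2D$ roots. Its degree is less than $2D$, so it is zero. Then $p$ divides $A_1$ and $q$ divides $A_2$, which forces $A_1=A_2=0$. Thus $\Phi(1)\ne0$. Clearing the denominator of $r(j)$ in column $j$ gives $|\Phi(1)|\ge B^{-2D}$.

Expand the $f_i$ in Taylor series. A term of the determinant vanishes unless its $2D$ exponents are distinct. Therefore $\Phi$ has a zero of order at least $2D^2-D$ at the origin. On $|w|=\rho/(2D)$ we have $|\Phi(w)|\le(2D)!\,\rho^{D^2-D}(2B)^D$. The Schwarz lemma now yields

$$|\Phi(1)|\le(2D)!\,(2B)^D(2D)^{2D^2-D}\rho^{-D^2}\le B^D(2D)^{4D^2}\rho^{-D^2}=B^D8^{-D^2}.$$

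Comparing the two bounds gives $B\ge2^D$. □

We can now prove the unconditional lower bound.

**Theorem 2.1** *Let a rational $N$-steps algorithm solve (2), where $N\ge k$, and put $\delta=2^{k/2-3}$. There is a rational $v\in\Omega$, with common denominator $2^{O(N)}$, such that on the input $(v^2,\langle e,v\rangle)$ some register has height greater than $2^\delta$. This register is not an affine function of $(a,b)$.*

*Proof* Discard the nodes that no input reaches. The tree contains $2^{O(N)}$ register functions, which we write as $P/Q$ in lowest terms. An operation at most adds the weights of its operands, so all weights are at most $2^{N+1}$. Let $\mathcal F$ be the set of nonzero polynomials among all the $P^\circ,Q^\circ$. Choose an integer $H=2^{O(N)}$ with

$$H>512\cdot2^{5k}+\sum_{p\in\mathcal F}\deg p+\sum_{p,q\in\mathcal F}2\deg p\,\deg q,$$

and consider the line

$$v(t)=e+\frac{\alpha+t\beta}{4kH^3}.$$

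For $p\in\mathcal F$, the coefficient of $t^{\deg p}$ in $p(v(t))$ is a nonzero polynomial in $\beta$ of degree $\deg p$. For nonconstant coprime $p,q\in\mathcal F$, the resultant of their restrictions is a polynomial in $(\alpha,\beta)$ of degree at most $2\deg p\deg q$. It is nonzero because a generic complex line misses their common zero set.

The product of all these polynomials has degree less than $H$. We may therefore fix $\alpha,\beta\in\{1,\dots,H\}^k$ at which it is nonzero. Restriction to this line preserves degrees and coprimality in $\mathcal F$.

The restrictions have fewer than $H$ complex zeros in total. One of the disjoint discs $|t-2jH|<H$, $0\le j<H$, thus contains none. Let $t_0$ be its center. For $t_0\le t<t_0+H$ we have $v(t)\in\Omega$, and we write $u(t)$ for the corresponding boundary input.

Follow the path of $u(t_0)$. Its denominators $Q$ are nonzero at $u(t_0)$, so each $Q^\circ$ belongs to $\mathcal F$. Every register function on this path consequently has a constant sign, possibly zero, on the interval. All the inputs $u(t)$ therefore follow the same path.

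By Lemma 2.1, some numerator $P\ne0$ on this path vanishes at $u(t_0)$. Then $P^\circ\notin\mathcal F$, that is, $P^\circ=0$. By Lemma 2.2, its weight is at least $2^k$.

The initial registers have weight at most $2\le\delta$. The first register on the path whose weight $D$ exceeds $\delta$ thus satisfies $D\le2\delta$. It is not affine, and $4D^2\le2^{k-2}$. By Lemma 2.3 and the choice of the line, its value at $u(t_0+t)$ is a rational function of $t$ of degree exactly $D$. This function has no zero or pole in $|t|<H$, and $H>512D^5$. Lemma 2.4 completes the proof. □

### 2.4 Number of steps

We now allow numbers of any size, real constants and subroutines.

**Lemma 2.5** *Let $G\in\mathbb Z[a,b,z]$ satisfy $G\ne0$, $G^\circ=0$ and $\tau(G)\le s$, where $s\ge k$. Then there exist*

- *a nonzero $f\in\mathbb Z[x]$ with at least $2^k$ integer roots and $\tau(f)=O(s^2)$;*
- *a nonzero integer $M$, divisible by every prime up to $2^{k/2-2}$, with $\tau(M)=O(s^2)$.*

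*Proof* The polynomial $G$ has degree at most $2^s$ and involves at most $2s$ variables. Choose $b$ and the entries of $v,z$ independently and uniformly in $\{1,\dots,H\}$, where $H=2^{3s}$. By the Schwartz–Zippel lemma, $G(v^2,b,z)=0$ with probability at most $2^{s+1}/H$. The probability that two of the sums $\langle\epsilon,v\rangle$ coincide is at most $4^k/H$.

Fix an odd prime $p$. The $2^k$ forms $b-\langle\epsilon,v\rangle$ are pairwise linearly independent modulo $p$. For uniform residues, the number of vanishing forms has mean $2^k/p$ and variance at most this mean. By Chebyshev's inequality, none vanishes with probability at most $p/2^k$. Our residues are within total variation distance $(k+1)p/H$ of uniform. Summing over $p\le2^{k/2-2}$ gives a failure probability of at most $1/16+(k+1)2^k/H$.

All these probabilities add up to less than one. Fix a choice avoiding every failure, and set

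$$f(x)=G(v^2,x,z),\qquad M=2f(b)\ne0.$$

By (3), the $2^k$ distinct integers $\langle\epsilon,v\rangle$ are roots of $f$. Each $b-\langle\epsilon,v\rangle$ therefore divides $f(b)$, so $M$ has the required prime divisors. Finally, each of the $O(s)$ chosen integers can be computed in $O(s)$ operations. □

**Theorem 2.2** *Suppose that a sequence of $N_k$-steps algorithms solves (2) for an infinite set of values of $k$.*

(i) *Under* (T), *there is an absolute constant $\gamma>0$ such that $N_k\ge2^{\gamma k}$ for all large $k$ in this set.*

(ii) *Under* (F), *$N_k$ is not bounded by a polynomial in $k$.*

*Proof* Let $K$ be the countable field generated by the constants. Choose $v\in\Omega$ with entries algebraically independent over $K$, and run the algorithm on the corresponding boundary input. Each query has a nonempty open set of answers. We can thus choose the answers so that all entries of $(v,z)$ are algebraically independent over $K$.

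Represent each register by a numerator and a denominator, without cancellation. This costs at most four ring operations per step. By Lemma 2.1, some numerator $G\ne0$ vanishes in this run. Algebraic independence gives $G^\circ=0$.

To remove the constants, write $K=\mathbb Q(y)(\theta)$, where $y$ is a transcendence basis and $\theta$ has a monic minimal polynomial of degree $d$ over $\mathbb Z[y]$. Each constant is a quotient of elements of $\mathbb Z[y,\theta]$. Computing in the basis $1,\theta,\dots,\theta^{d-1}$ multiplies the cost by a fixed factor and gives $G=\sum_iG_i\theta^i$. Every $G_i^\circ$ is zero, and some $G_i$ is nonzero. Regarding $y$ as further variables $z$, we can apply Lemma 2.5 to this $G_i$ with $s=O(N_k+k)$.

Under (T), we obtain $2^k\le\big(O(N_k+k)\big)^{2c}$. This proves (i).

For (ii) we follow the idea of Lipton (1994). Suppose that $N_k=k^{O(1)}$, so that $\tau(M)=k^{O(1)}$. Let $\pi_j$ be the proportion of primes below $2^j$ that divide $M$. It equals one for $j_0=\lfloor k/2\rfloor-2$ and tends to zero as $j\to\infty$. Take the first $j>j_0$ with $\pi_j\le1/2$.

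For large $k$, the prime number theorem shows that at least a third of the primes below $2^j$ lie below $2^{j-1}$. Hence $\pi_j\ge1/6$. Exactly one of two independent uniform primes $p,q<2^j$ then divides $M$ with probability

$$2\pi_j(1-\pi_j)\ge5/18>1/4.$$

In this event, $\gcd(M,pq)$ is a proper factor. Evaluating the program for $M$ modulo $pq$ and taking the gcd requires a circuit of size $j^{O(1)}$, since $k=O(j)$. Infinitely many $j$ arise in this way, contradicting (F). □

## 3 LMI feasibility problem

We say that an algorithm *decides* (1) if, on rational data, it answers yes whenever $F(x)>0$ is solvable and no whenever $F(x)\ge0$ is unsolvable. An exact algorithm for either the strict or the semidefinite problem has this property.

We encode (2) in two ways. The first is the familiar system (cf. Goemans 1998)

$$\begin{bmatrix}1&x_i\\x_i&a_i\end{bmatrix}\ge0,\quad i=1,\dots,k,\qquad \sum_{i=1}^kx_i-b\ge0. \tag{4}$$

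It has $m=k$ variables and order $2k+1$.

The second places almost $n^2$ square roots in an LMI of order $n$, using the arrangement of Ruzsa and Szemerédi (1978). By Behrend (1946), there is a set $S\subset\{1,\dots,h\}$ of size at least $h\exp(-O(\sqrt{\log h}))$ in which $s_1+s_2=2s$ implies $s_1=s_2=s$. Index $x$ and $a$ by the $k=h|S|$ pairs $g=(i,s)\in\{1,\dots,h\}\times S$.

Let $B(x)$ be the $2h\times4h$ matrix having $x_{i,s}$ in row $i+s$, in both columns $i$ and $h+i+2s$, and zeros elsewhere. These positions are all distinct. Let $C$ be a symmetric matrix of order $4h$ whose entry in position $(i,h+i+2s)$ is fixed at $a_{i,s}$. Its remaining entries on and above the diagonal are variables. Consider

$$\begin{bmatrix}I&B(x)\\B(x)^T&C\end{bmatrix}\ge0,\qquad 4\sum_gx_g+2\sum_ga_g-\mathbf{Tr}(C)-4b\ge0. \tag{5}$$

This LMI has order $6h+1$ and $2h(4h+1)$ variables. For a given large $n$, take $h=\lfloor(n-1)/6\rfloor$ and pad with scalar blocks equal to one. Then $m\le n^2$ and $k=n^{2-o(1)}$.

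**Lemma 3.1** *Let $a=v^2$ with $v\in\Omega$. Each of (4) and (5) is strictly feasible if $b<\langle e,v\rangle$, and infeasible if $b>\langle e,v\rangle$.*

*Proof* The blocks of (4) say that $|x_i|\le v_i$, which gives the claim for (4).

Columns $i$ and $h+i+2s$ of $B(x)$ have a common occupied row only if $i+s_1=i+2s-s_2$ for some $s_1,s_2\in S$. This forces $s_1=s_2=s$. Therefore

$$\big(B(x)^TB(x)\big)_{i,\,h+i+2s}=x_{i,s}^2,\qquad \mathbf{Tr}\big(B(x)^TB(x)\big)=2\sum_gx_g^2.$$

If $b<\langle e,v\rangle$, then $x=v$ and $C=B(v)^TB(v)+\eta I$ solve (5) strictly for small $\eta>0$.

Conversely, suppose that (5) holds. Then $W=C-B(x)^TB(x)\ge0$. Each $a_g-x_g^2$ is an off-diagonal entry of $W$, so its modulus is at most $\mathbf{Tr}(W)/2$. From $(x_g-v_g)^2\ge0$ and $1<v_g<1+1/k$ we get

$$4x_g+2(a_g-x_g^2)\le4v_g+2\Big(1-\frac1{v_g}\Big)(a_g-x_g^2)\le4v_g+\frac{\mathbf{Tr}(W)}k.$$

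The scalar constraint in (5) now gives

$$0\le\sum_g\big(4x_g+2(a_g-x_g^2)\big)-\mathbf{Tr}(W)-4b\le4\big(\langle e,v\rangle-b\big).\qquad\square$$

The data of both LMIs are affine in $(a,b)$, and all their distinct entries can be formed in $O(k)$ steps using affine registers. A $T$-steps algorithm deciding either format therefore gives a $(T+O(k))$-steps algorithm for (2). Our main results now follow from Theorems 2.1 and 2.2.

**Theorem 3.1** *Let a rational $T$-steps algorithm decide the LMIs with the block structure and number of variables of (4) or of (5), where $k\ge8$. On some instance whose entries have $O(T+k)$ bits, it computes a number with more than $2^{k/2-3}$ bits.*

*In particular, neither strict nor semidefinite LMI feasibility has a strongly polynomial algorithm in the sense of Sect. 2.1, even when all blocks have order at most two.*

**Theorem 3.2** *Consider sequences of algorithms as in Definition 2.2, with arbitrary subroutines.*

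(i) *Under* (F), *LMIs with blocks of order at most two cannot be decided in a number of steps polynomial in $m$ and $n$.*

(ii) *Under* (T), *deciding LMIs with $m$ variables, $m$ blocks of order two and one scalar block requires $2^{\Omega(m)}$ steps.*

(iii) *Under* (T), *deciding LMIs of order $n$ with at most $n^2$ variables requires $2^{n^{2-o(1)}}$ steps.*

Part (iii) matches the upper bound $2^{O(n^2\log n)}$ up to the $o(1)$ term. Since semidefinite feasibility belongs to $\mathrm{NP}_{\mathbb R}\cap\mathrm{coNP}_{\mathbb R}$ (Ramana 1997), we also obtain the following.

**Corollary 3.1** *Under either* (T) *or* (F), *semidefinite feasibility is not in $\mathrm P_{\mathbb R}$, and $\mathrm P_{\mathbb R}\ne\mathrm{NP}_{\mathbb R}\cap\mathrm{coNP}_{\mathbb R}$.*

## 4 Extensions

### 4.1 Dependence on the data

One may require correctness only at some distance from the boundary. Under (T), a rational algorithm must then pay either an exponential cost in $m$ or a doubly logarithmic cost in the reciprocal of this distance.

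**Theorem 4.1** *Assume* (T), *and let $m\ge8$ and $\ell\ge1$ be integers. Suppose that a rational $T$-steps algorithm decides (4) for all rational data with $a=v^2$, $v\in\Omega$ and $|b-\langle e,v\rangle|\ge2^{-2^\ell}$. Then*

$$T+m\ge\gamma\min(\ell,2^{\gamma m})$$

*for an absolute constant $\gamma>0$.*

*Proof* Put $N=T+m$ and represent the registers without cancellation. The tree contains $2^{O(N)}$ numerators and denominators $G$, each with $\tau(G)=O(N)$. Each has degree $2^{O(N)}$, and the sum of the moduli of its coefficients is at most $2^{2^{O(N)}}$.

From a sufficiently fine grid, choose $v\in\Omega$ with common denominator $2^{O(N)}$ at which no nonzero $G^\circ$ vanishes. At the corresponding boundary input, every nonzero value of a $G$ has modulus at least $2^{-2^{O(N)}}$. Within distance one of this input, $|\partial G/\partial b|\le2^{2^{O(N)}}$. Hence there is an absolute constant $c_1$ such that, for $\ell\ge c_1N$, changing $b$ by $\pm2^{-2^\ell}$ preserves all nonzero signs.

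The two perturbed inputs need different outputs. Thus either $\ell<c_1N$, or some $G\ne0$ vanishes at the boundary input. In the second case $G^\circ=0$, and Lemma 2.5 together with (T) gives $2^m\le(O(N))^{2c}$. □

### 4.2 Exact eigenvalue decompositions

The preceding bounds do not cover exact root extraction, which makes (2) trivial. For the task of *finding* a feasible point, however, exact roots of moderate degree do not give any data-independent bound.

Extend rational algorithms by a step returning a specified real root of a nonzero polynomial of degree at most $D$, or zero if that root does not exist. Let the leaves output registers. For $D\ge2$, an exact symmetric eigenvalue decomposition of order at most $D$ takes boundedly many such steps. The following argument adapts the classical obstruction by algebraic degree (cf. Bajaj 1988, Nie et al. 2010) to strictly feasible problems.

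**Theorem 4.2** *For every $D\ge2$, there is a family of strictly feasible rational LMIs, of one fixed order at most $4\log_2D+10$ and with blocks of order two, on which no such algorithm finds a feasible point in a bounded number of steps.*

*Proof* Choose a prime $p$ with $D<p\le2D$. Put $j=\lceil\log_2p\rceil$ and write $2^j-p=\sum_{i=1}^j\beta_i2^{i-1}$ with $\beta_i\in\{0,1\}$. For $c>0$, consider the LMI

$$\begin{bmatrix}y_{i-1}&y_i\\y_i&x^{\beta_i}\end{bmatrix}\ge0,\quad i=1,\dots,j,\qquad\text{where } y_0=c,\ y_j=x. \tag{6}$$

For $x>0$, repeated squaring shows that (6) implies $x^{2^j}\le c\,x^{2^j-p}$, that is, $x^p\le c$. If $0<x^p<c$, a strict solution is given by $y_i=\theta\sqrt{y_{i-1}x^{\beta_i}}$ for $1\le i<j$, with $\theta<1$ close to one.

Take two copies of (6), one in $x$ with $c=2$ and one in $x'$ with $c=1/2$. For $0<\eta<1$, add the block

$$\begin{bmatrix}x&1-\eta\\1-\eta&x'\end{bmatrix}\ge0.$$

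The resulting LMI has order $4j+2$ and is strictly feasible. Every solution satisfies $(1-\eta)^22^{1/p}\le x\le2^{1/p}$.

Suppose that $T$ steps suffice for all rational $\eta$. The registers are semialgebraic functions of $\eta$, so all sufficiently small $\eta>0$ follow one path. Their germs at $0^+$ generate fields

$$\mathbb Q(\eta)=K_0\subset K_1\subset\dots\subset K_T,\qquad [K_i:K_{i-1}]\le D.$$

The limits at $0^+$ of the bounded elements of $K_i$ form its residue field $L_i$. We have $L_0=\mathbb Q$ and $[L_i:L_{i-1}]\le[K_i:K_{i-1}]$. Hence $p$ does not divide $[L_T:\mathbb Q]$. But the output $x$ tends to $2^{1/p}$, which has degree $p$ and must belong to $L_T$. This is a contradiction. □

## 5 Conclusion

The dependence on the data in the finite steps bound of Ait Rami et al. reflects a property of the problem itself. In the arithmetic model on rational data, LMI feasibility has no strongly polynomial algorithm, even for blocks of order two. Under (T) or (F), numbers of unlimited size and arbitrarily accurate eigenvalue decompositions do not give a polynomial step bound either. Under (T), the classical exponential bound is essentially optimal. The complexity of the decision problem with exact eigenvalue decompositions, and its complexity in the Turing model, are not settled here.
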